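# Reflow for Count Data: Exact Iterates Converge from Every Finitely Supported Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Count-FM transports one distribution of counts to another with a birth–death process fitted to signed binomial bridges. The fitted process keeps the marginals of its training coupling, but generally pairs the endpoints differently. We ask what happens when the model is repeatedly retrained on its own pairs, as in reflow. For exact rates and exact simulation up to time one, we prove that the whole sequence of couplings converges, in every dimension and from every finitely supported coupling. At the limit, the bridge mixture is Markov and generated trajectories are monotone in every coordinate. In one dimension, the limit is an entropy-selected $W_1$-optimal coupling, whatever the initial pairing. In two dimensions it can be far from optimal, and in three dimensions the error after $k$ rounds can be of order $k^{-\beta}$ for any $\beta\in(0,1)$. The proof rests on a convergence criterion for entropy descent with summable errors that remains valid when probabilities tend to zero.

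## 1 Introduction

Count-FM (Wei and Pearson, 2026) learns birth and death rates from source–target pairs joined by signed binomial bridges. Each bridge is monotone, but the learned process can switch between bridges at a shared state. Generated counts may therefore rise and then fall, and generated pairs need not follow the training coupling. This matters when the pairs are read as cell fates. In continuous flow matching, the usual response is reflow, which retrains the model on the pairs it generates (Liu et al., 2023).

Convergence results for such iterations fall into two groups. For straight-line bridges, Liu et al. (2023) bound the straightness of the best iterate, and Hertrich et al. (2025) exhibit non-optimal fixed points. Chambolle and Hertrich (2026) describe the limit points when minibatch optimal transport (OT) is added, and obtain convergence of the sequence under further strong assumptions. For bridges of a fixed Markov reference process, iterative Markovian fitting converges to the unique Schrödinger bridge under suitable conditions (Shi et al., 2023; Peluchetti, 2023), including on finite spaces (Kim et al., 2024; Sokolov and Korotin, 2025).

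Count-FM belongs to neither group. Its bridges are the binomial interpolations of Gozlan et al. (2014), which arise from random walks in a zero-noise limit (Léonard, 2016; see also Fishman et al., 2026). They are random, but a Markov reference that can cross an edge in both directions would also allow backtracking, which they exclude. Moreover, count-FM can have a continuum of fixed points, so convergence cannot follow from uniqueness.

We show that the iteration converges nonetheless. Our contributions, all for exact reflow with finitely supported marginals, are as follows:

- We prove convergence of the whole sequence in every dimension, with no positivity assumption, added noise or OT step.
- We identify the limit in one dimension and for separated supports. In these cases, independent and OT initial couplings have the same limit.
- We bound the average departure from the Markov property by $O(\log K/K)$ over $K$ rounds, and show that the couplings themselves have no universal polynomial rate.

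## 2 Method

We first define the reflow map and then state the convergence results. Appendix A contains their proofs.

### 2.1 Count bridge and reflow map

Let $p_0,p_1$ be distributions on $\Omega=\{0,\dots,C_{\max}\}^d$, and put $D=dC_{\max}\ge1$. We write $|\cdot|$ for the $\ell^1$ norm, $[x,y]$ for the lattice box with opposite corners $x,y$, and $u!=\prod_i|u_i|!$. For a coupling $\pi$, define
$$L(\pi)=\sum_{x,y}\pi(x,y)|y-x|,\qquad \omega(x,y)=\pi(x,y)\,(y-x)!.$$
A coupling is $W_1$-optimal if it minimizes $L$.

The signed binomial bridge performs the $|y-x|$ unit jumps from $x$ to $y$ at independent uniform times. Let $P^\pi$ be the mixture of these bridges over $\pi$. Its marginal at $z$ and its flux along a directed edge $e=(z,z')$ are
$$p_t(z)=\sum\omega(x,y)\frac{t^{|z-x|}(1-t)^{|y-z|}}{(z-x)!\,(y-z)!},\qquad J_t(e)=\sum\omega(x,y)\frac{t^{|z-x|}(1-t)^{|y-z'|}}{(z-x)!\,(y-z')!}.\tag{1}$$
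The sums run over pairs whose bridge can visit $z$, respectively use $e$.

The count-FM loss is minimized by the rates $j_t(e)=J_t(e)/p_t(z)$. Let $M^\pi$ be the Markov process with these rates, started from $p_0$. It has the same marginals and fluxes as $P^\pi$. Its number of jumps $N$ therefore has mean $L(\pi)$, and it extends to $t=1$. The *reflow map* sends $\pi$ to the law $\mathcal R\pi$ of $(X_0,X_1)$ under $M^\pi$, and the iterates are $\pi_{k+1}=\mathcal R\pi_k$.

The expected number of wasted jumps is
$$\delta(\pi)=\mathbb E_{M^\pi}\big[N-|X_1-X_0|\big]=L(\pi)-L(\mathcal R\pi),\qquad\text{so}\qquad\sum_k\delta(\pi_k)\le L(\pi_0).\tag{2}$$

### 2.2 Convergence and fixed points

**Theorem 1.** *For every coupling $\pi_0$ on the finite set $\Omega\times\Omega$, the iterates $\pi_k$ converge to a fixed point of $\mathcal R$. For a coupling $\pi$, the following are equivalent:*

1. *$\mathcal R\pi=\pi$.*
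2. *$M^\pi=P^\pi$.*
3. *For every $z$, the matrix $\big(\omega(x,y)\mathbf 1\{z\in[x,y]\}\big)_{x,y}$ has rank at most one.*

In particular, the limiting model never backtracks and generates exactly the pairs on which it is trained.

### 2.3 Entropy and average rate

Let $\mathcal H(\pi)=\sum\pi\log\omega$. Appendix A.6 shows that, for every $\varepsilon>0$,
$$\mathcal H(\mathcal R\pi)\le\mathcal H(\pi)-\mathrm{KL}(P^\pi\|M^\pi)+\delta(\pi)\log(1/\varepsilon)+d\varepsilon^2,\tag{3}$$
and consequently
$$\frac1K\sum_{k<K}\mathrm{KL}(P^{\pi_k}\|M^{\pi_k})\le\frac{L(\pi_0)\log(DK)+3}{K}.\tag{4}$$

This adapts the entropy argument for Markovian fitting, but it falls short of Theorem 1 in two ways. The error in (3) is at best of order $\delta\log(1/\delta)$, whose sum is not controlled by (2). Also, summable divergences would only give square-summable steps, which could drift forever along the fixed points. Lemma 3 below removes the logarithm, and Lemma 2 excludes the drift.

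## 3 Examples

**A continuum of fixed points.** Let $p_0$ be uniform on $\{(0,0),(1,n)\}$ and $p_1$ uniform on $\{(1,0),(0,n)\}$. The four bridges are the sides of a rectangle. Bridges that meet share a source or a target, so every coupling satisfies the rank condition. The independent coupling is thus fixed with cost $(n+1)/2$, although the optimal cost is $1$.

**Slow drift.** A vanishing flux in one coordinate can keep changing the pairing in the others. Appendix B uses this to prove the following.

**Theorem 2.** *For every $\beta\in(0,1)$, there is a coupling of distributions on $\{0,1\}^2\times\{0,1,2\}$ whose iterates satisfy $|\pi_k-\pi_\infty|=\Theta(k^{-\beta})$.*

## 4 Applications

Wei and Pearson compare independent and OT endpoint couplings. In two settings, reflow erases the difference (Appendix C).

**Theorem 3.** *Let $p_0,p_1$ be finitely supported. Suppose that $d=1$, or that one point $z$ lies in $[x,y]$ for all $x\in\operatorname{supp}p_0$ and $y\in\operatorname{supp}p_1$. Then, from every $\pi_0$, the iterates converge to the unique minimizer of $\mathcal H$ among $W_1$-optimal couplings.*

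This selection by entropy goes back to Léonard (2016) and Hillion (2014). Theorem 3 shows that retraining count-FM computes it.

For example, let $p_0$ be uniform on $\{0,1\}$ and $p_1$ uniform on $\{1,2\}$. The unique OT coupling for the symmetric Poisson cost of count-FM-OT is the shift $y=x+1$. The rank condition at $z=1$ reads $\pi(0,1)\pi(1,2)=2\pi(0,2)\pi(1,1)$, so the limit gives the shift probability $2-\sqrt2$. Reflow started at the OT coupling therefore leaves it.

## 5 Discussion

We have shown that exact reflow of count-FM converges for all finitely supported couplings, despite non-unique fixed points and vanishing probabilities.

The result has several limitations. First, it does not cover estimation error, endpoint truncation, sampling discretization or infinite supports. Second, outside Theorem 3 we have no formula for the limit in terms of $\pi_0$. Third, the proof uses compactness and gives no rate for the couplings. Theorem 2 excludes a universal power, and we do not know whether logarithmic rates occur.

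In summary, reflow makes count-FM consistent with its own bridges in the limit, but it need not preserve or recover an OT pairing.

## A Method details and derivations

Appendix A.1 estimates one round. Appendices A.2–A.4 prove a general convergence criterion, which A.5 applies to reflow.

The setting of A.2–A.4 resembles that of detailed-balanced reaction networks (Craciun, 2015; Lv et al., 2026). We use no result from that theory, since our curves carry errors and may converge to the boundary. Lemma 2(a) is in the spirit of the boundedness theorems for successive projections of Aharoni et al. (1984) and Meshulam (1996).

### A.1 Estimates for one round

Write $P=P^\pi$ and $M=M^\pi$. Here and in A.5, constants $C$ depend only on $\Omega$ and may change between lines. Constants $C_\alpha$ may also depend on $\alpha$.

A path consists of a *route* $\gamma=(z_0,\dots,z_N)$ with edges $e_l$, and jump times $t_1<\dots<t_N$. A route is *monotone* if $N=|z_N-z_0|$. Other routes waste at least two jumps, so
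$$M(\text{not monotone})\le\delta,\qquad\mathbb E_M[N;\text{not monotone}]\le C\delta.\tag{5}$$

On a monotone route, $P$ has the constant density $\omega(z_0,z_N)$ in the jump times. The process $M$ charges exactly the *admissible* routes, which lead from $\operatorname{supp}p_0$ to $\operatorname{supp}p_1$ along edges with nonzero flux.

Let $a_t(z)\le D/(1-t)$ and $\hat a_t(z)\le D/t$ be the total flux out of and into $z$, divided by $p_t(z)$. On an admissible route, the density of $M$ is
$$p_0(z_0)\prod_lj_{t_l}(e_l)\,e^{-\int_0^1a_t(X_t)dt}=m(\gamma)e^G,\qquad G=\sum_l\phi_{e_l}(t_l),$$
where
$$m(\gamma)=p_0(z_0)e^{-\int_0^{1/2}a_t(z_0)dt}\,\prod_lj_{1/2}(e_l)\;e^{-\int_{1/2}^1a_t(z_N)dt},\tag{6}$$
$$\phi_e(t)=\log\frac{j_t(e)}{j_{1/2}(e)}+\int_{1/2}^t\big(a_s(z')-a_s(z)\big)ds.$$
Since $\partial_t\log p_t=\hat a_t-a_t$, formula (1) gives
$$\phi_e'(t)=\partial_t\log J_t(e)+a_t(z')-\hat a_t(z),\qquad|\phi_e(t)|\le2D\Big|\log\frac t{1-t}\Big|.\tag{7}$$

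Let $U$ be the uniform law of the ordered jump times. Define
$$g(\gamma)=\log\mathbb E_Ue^G,\qquad\kappa(\gamma)=g(\gamma)-\mathbb E_UG=\mathrm{KL}\big(U\,\|\,M(\cdot\mid\gamma)\big).$$
Then $M(\gamma)=m(\gamma)e^{g(\gamma)}/N!$. By (7) we have $|\mathbb E_UG|\le CN$, so
$$g\ge-CN,\qquad\kappa\ge g-CN.\tag{8}$$

Every route charged by $P$ is admissible, so the supports of $\pi_k$ increase. After finitely many rounds they are constant, which we now assume. Let $\Gamma$ be the finite set of monotone routes with endpoints in this support. For $\gamma\in\Gamma$, let $\bar M(\gamma)$ be the average of $M$ over the routes in $\Gamma$ with the same endpoints. Put
$$\sigma=\delta+\sum_{\Gamma}\Big[(\sqrt P-\sqrt M)^2+(\sqrt M-\sqrt{\bar M})^2+P\min(\kappa,1)\Big].$$

**Lemma 1.** *The following hold on $\Gamma$.*

*(i) $\sum g\,(M-P)\le-\sum P\kappa+C\delta$.*

*(ii) If $|g(\gamma)|\ge\alpha>0$, then $\kappa(\gamma)\ge1/C_\alpha$.*

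*(iii) There is $C$ such that $g(\gamma)\ge C$ implies $g(\gamma)^2M(\gamma)\le C\sigma$.*

*Proof.* (i) Equal fluxes give $\mathbb E_MG=\mathbb E_PG$. Also $\mathbb E_P[G\mid\gamma]=g-\kappa$, while $\mathbb E_M[G\mid\gamma]=g+\mathrm{KL}(M(\cdot\mid\gamma)\|U)\ge g$. By (5) and (8), non-monotone routes contribute at least $-C\delta$ to $\mathbb E_MG$.

(ii) By (7), $|G|\le\alpha/2$ when all jump times are close enough to $1/2$. Thus the density $e^{G-g}$ differs from $1$ by at least $1/C_\alpha$ on a set of $U$-measure at least $1/C_\alpha$. Apply Pinsker's inequality.

(iii) We first show that, for a large constant $C_1$,
$$J_t(e)>C_1\sigma\quad\Longrightarrow\quad\phi_e(t)\le C_1.\tag{9}$$
Exchanging the endpoints of $\pi$ reverses $P$ and $M$ in time. This preserves $\sigma$ and, by (7), replaces $\phi_e(t)$ with $\phi_e(1-t)$ on the reversed edge. So assume $t\le1/2$.

Let $(x,y)$ contribute most to $J_t(e)$, and let $\gamma'\in\Gamma$ join $x$ to $y$ through $e=(z,z')$. Then
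$$J_t(e)\le CP(\gamma')t^{|z-x|}.$$
For large $C_1$, this forces $\kappa(\gamma')<1$ and $M(\gamma')\ge P(\gamma')/4$. Hence $P(\gamma')\le Cm(\gamma')$ by (8).

Let $F=\{X_0=x,X_{1/2}=z\}$. In (6), the factors preceding $j_{1/2}(e)$ have product at most $CM(F)$, as one sees by placing the corresponding jumps in $[1/4,1/2]$. The factors following it are bounded. Summing over routes from $x$ that visit $z$ gives $M(F)\le C(P(F)+\sigma)$. Therefore
$$P(\gamma')\le Cj_{1/2}(e)P(F)+C\sigma,$$
and the last term can be absorbed on the left when $C_1$ is large. By (1), $p_t(z)\ge t^{|z-x|}P(F)$. Thus $j_t(e)\le Cj_{1/2}(e)$, and (9) follows because $a_s\le2D$ for $s\le1/2$.

Now let $B>C_1$. By (7) and (9), the expected number of jumps with $\phi_e(t)>B$ is at most $Ce^{-B/(2D)}\sigma$. Without such a jump, $G\le DB$ on $\gamma$. Hence
$$M(\gamma)\le Ce^{-B/(2D)}\sigma+e^{DB-g(\gamma)}M(\gamma).$$
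Taking $B=(g(\gamma)-1)/D$ proves (iii). ∎

### A.2 Shortening balanced curves

Fix an integer matrix $V$ with $n$ rows and columns $v_r$. A *curve* consists of Lipschitz functions $q,f,h$ on a compact interval with
$$q(t)\in(0,\infty)^n,\qquad\dot q=V\dot f+\dot h.$$
We call $f$ its flux and $h$ its error, and put $E=\int|\dot h|$. The symbol $\Delta$ denotes the increment over the interval.

Given an offset vector $b$, the *slopes* are $A(q)=V^\top\log q+b$. The curve is *$\alpha$-balanced* if $|A_r(q)|\le\alpha$ wherever $\dot f_r\ne0$. *Rescaling* by $s>0$ divides $q,f,h$ by $s$ and adds $(\log s)V^\top\mathbf 1$ to $b$, which preserves the slopes.

A sequence $(b^j)$ is *regular* if $\langle b^j,c\rangle$ converges in $[-\infty,\infty]$ for every $c$. This is astral convergence (Dudík et al., 2022). Every sequence has a regular subsequence. Indeed, if it is unbounded, arrange that $|b^j|\to\infty$ and $b^j/|b^j|\to u$, and induct on $u^\perp$. For a regular sequence, define
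$$W=\operatorname{span}\{c\text{ integer}:Vc=0,\ \langle b^j,c\rangle\to0\}.$$
Neither rescaling nor passing to subsequences changes $W$.

An *$R$-shortening* of a curve, into which pauses may first be inserted, is a curve $(\tilde q,\tilde f,h)$ with the same error and the same endpoints $\tilde q=q$, such that:

- $q/2\le\tilde q\le2q$ at all times.
- $\dot{\tilde f}=\sum_c\dot\zeta_c\,c$ over integer vectors with $|c|\le R$, where $\dot\zeta_c\ge0$.
- $|\langle A(\tilde q),c\rangle|\le R$ wherever $\dot\zeta_c>0$.
- $\sum_c\Delta\zeta_c\le R(|q(0)|+E)$.

**Lemma 2.** *Let $(b^j)$ be regular, and let $q^j$ be $\alpha_j$-balanced for $b^j$, with $\alpha_j\to0$.*

*(a) If $E^j=o(|q^j(0)|)$, then $\sup_t|q^j(t)-q^j(0)|=o(|q^j(0)|)$.*

*(b) For some $R$ and all large $j$, the curve $q^j$ has an $R$-shortening with $\Delta f-\Delta\tilde f\in W$. In particular, $\operatorname{dist}(\Delta f^j,W)=O(|q^j(0)|+E^j)$.*

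*Proof.* We induct on $n$. For $n=0$, a column used for infinitely many $j$ has $b_r^j\to0$, so a constant $\tilde f$ works.

Let $n\ge1$. For a nonzero $y\ge0$ with support $S$ and zero set $Z$, put $b_y^j=b^j+V_S^\top\log y_S$, where subscripts select rows. Let $W_y$ be the space $W$ for $V_Z$ and $(b_y^j)$. If $o(1)$-balanced curves converge uniformly to $y$, their $Z$-coordinates are $o(1)$-balanced for $(V_Z,b_y^j)$. The induction hypothesis applies to these coordinates.

**Part (a).** Rescale so that $|q^j(0)|=1$. If (a) fails, a subsequence of the curves reaches a fixed distance $\rho\in(0,1/2)$ from the start. Stop them there. We may assume that the offsets are regular and that the ranges converge in Hausdorff distance to a compact set $\mathcal Y\not\ni0$.

Choose a support $S$ that is maximal among points of $\mathcal Y$. The points with this support form a relatively open set. Within it, for each integer $c\in\ker V_Z$, the set where $\langle b_y^j,c\rangle\to0$ is closed. By Baire's theorem, some $y$ lies on the relative boundary of none of these countably many sets. Applying this to an integer basis of $W_y$ gives
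$$\log y'_S-\log y_S\perp V_SW_y\quad\text{for all }y'\in\mathcal Y\text{ near }y.\tag{10}$$

Choose $\rho_j\to0$ so slowly that $E^j$ and the Hausdorff distances are $o(\rho_j)$. Reversing time if necessary, take a piece of $q^j$ that starts within $o(\rho_j)$ of $y$ and ends on first reaching distance $\rho_j$ from $y$. By (b) for its $Z$-coordinates, $\Delta f\in W_y+o(\rho_j)$. Along a subsequence, $\Delta q/\rho_j$ therefore tends to a unit vector $u\in VW_y$, and $u_Z=0$. The endpoint of the piece is within $o(\rho_j)$ of $\mathcal Y$. Dividing (10) by $\rho_j$ gives $\sum_Su_i^2/y_i=0$, a contradiction.

**Part (b), small errors.** Suppose that $E^j=o(|q^j(0)|)$, and rescale as before. By (a), a subsequence with regular offsets converges uniformly to some $y\ne0$. Shorten its $Z$-coordinates by induction, with $\sum\Delta\zeta_c=o(1)$. Drive the $S$-coordinates by the same $\tilde f$ and the original error. They stay within $o(1)$ of $y_S$.

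The vector $\Delta f-\Delta\tilde f$ lies in $W_y$, and its image under $V$ is the endpoint discrepancy, which is $o(1)$. Choose $c^*=o(1)$ in $W_y$ with the same image. During a final pause, add $c^*$ to $\tilde f$ using a fixed integer basis of $W_y$ and its negatives. These moves have slopes $o(1)$, fix the $Z$-coordinates and correct the endpoint. The remaining flux difference lies in the rational subspace $W_y\cap\ker V\subseteq W$. Thus (b) holds along a subsequence.

**Part (b), general errors.** It follows that there is $R$ such that, for $j\ge R$, every piece of $q^j$ with error at most $|q(\text{start})|/R$ has an $R$-shortening as in (b). Otherwise, one failing piece for each $R$ would contradict the previous case.

Cut $q^j$ into successive pieces whose errors equal this threshold, except that the last may have less. Apart from the last piece, the starting masses sum to at most $RE^j$. The last starting mass is either $|q^j(0)|$ or at most a constant times the preceding one. Concatenating the shortenings proves (b) with a larger $R$. ∎

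### A.3 Entropy balance with vanishing errors

Let $H(q)=\sum_i(q_i\log q_i-q_i)$. Consider a curve with $\dot f\ge0$, and measurable functions $w_r$ with $w_r\ge A_r(q)$ wherever $\dot f_r>0$. Define
$$Q=\sum_r\int(1+w_r^2)\,df_r,\qquad Y=\Big(\Delta f,\ \Delta H-\int\langle w,df\rangle\Big).$$
For a regular sequence of offsets, let
$$\mathcal K=\{(c,z):\lim_j\langle b^j,c\rangle+z\le0\}.$$
This is a convex cone, though it need not be closed.

**Lemma 3.** *If $\sup_t|q^j|$ and $Q^j$ are bounded and $E^j\to0$, then every limit point of $Y^j$ lies in $\mathcal K$.*

The chain rule would also require control of $\int\langle\log q,dh\rangle$. The lemma needs none.

*Proof.* **Averaging.** Suppose that each $j$ has finitely many items $B$, with weights $\ell_B>0$, errors $E_B$ and vectors $Y_B$, such that
$$\sum\ell_B\le C,\qquad\sum E_B\to0,\qquad|Y_B|\le C\ell_B.$$
Suppose also that whenever one item is selected for each $j$ in a subsequence, with $E_B=o(\ell_B)$, the limit points of $Y_B/\ell_B$ lie in $\mathcal K$. Then so do the limit points of $\sum Y_B$.

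To see this, take $\epsilon_j\to0^+$ with $\sum E_B\le\epsilon_j^2$. Items with $E_B>\epsilon_j\ell_B$ have total weight at most $\epsilon_j$. The ratios $Y_B/\ell_B$ of the other items approach their set of limit points $\mathcal L$ uniformly, and $\mathcal L$ is a compact subset of $\mathcal K$. Hence the sums approach the compact set $C\operatorname{conv}(\mathcal L\cup\{0\})\subseteq\mathcal K$.

We now induct on $n$, passing to subsequences as needed. Let $n=0$. If $\Delta f_r\to0$, then $\int w_r\,df_r\to0$ by Cauchy–Schwarz. For the other columns, $b_r^j\le\int w_r\,df_r/\Delta f_r$. Summing the limits proves this case.

**Case 1: one coordinate $q_i$ is bounded away from zero.** Delete row $i$ and replace $w_r$ by $w_r-V_{ir}\log q_i$. Then $Q$ stays bounded and $Y$ changes by $O(E)$, so the induction hypothesis applies.

**Case 2: $1/2\le|q^j|\le4$.** Here we allow $Q^j$ to be unbounded. We claim that if $1+Q^j=O(\ell_j)$ and $E^j=o(\ell_j)$, then the limit points of $Y^j/\ell_j$ lie in $\mathcal K$.

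Cut the curve into $O(\ell_j)$ pieces on which $Q+E$ is at most a small constant. On each piece, the initially largest coordinate stays above $1/(4n)$. Divide the vectors and errors by $\ell_j$, and give each piece weight $1/\ell_j$. Averaging and Case 1 prove the claim.

**Case 3: general curves.** Cut when $|q|$ first hits a power of two, and afterwards whenever it has doubled or halved since the last cut. Upward and downward crossings of each interval $[s,2s]$ alternate, so pair them. This leaves a bounded number of single pieces at each scale.

Each pair or single piece $B$ has a dyadic scale $s\le C$ with $s/2\le|q|\le4s$. Set
$$\ell_B=Q_B+E_B+s\ \text{ for pairs},\qquad\ell_B=Q_B+E_B+\sqrt s\ \text{ for singles}.$$
The total weight is bounded, because a crossing requires $s\le C(Q_B+E_B)$ and the values $\sqrt s$ form a geometric series.

Let $Y_B'$ be the vector obtained after rescaling by $s$. Since $H(q)=sH(q/s)+|q|\log s$,
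$$Y_B=sY_B'+\big(0,\ \Delta_B|q|\,\log s\big).\tag{11}$$
Here $\Delta_B|q|$ is zero for pairs and $O(s)$ for singles. Thus $|Y_B|\le C\ell_B$.

Select items with $E_B=o(\ell_B)$. By Case 2, along a subsequence $sY_B'/\ell_B\to(c,z)$ with
$$\lim_j\langle b^j+(\log s)V^\top\mathbf 1,c\rangle+z\le0,\qquad\Delta_B|q|/\ell_B\to\langle V^\top\mathbf 1,c\rangle.$$
We may assume that $s$ is constant or tends to zero. If it is constant, (11) shows that $\lim Y_B/\ell_B\in\mathcal K$. If $s\to0$, then $\Delta_B|q|\log s/\ell_B\to0$ and $\langle V^\top\mathbf 1,c\rangle=0$, with the same conclusion. Averaging completes the induction. ∎

### A.4 A convergence criterion

**Proposition 4.** *Let $b=V^\top\theta$. Consider a locally Lipschitz curve on $[0,\infty)$ with $q$ bounded, $\dot f\ge0$ and finite total error. Suppose that there are $T>0$ and nondecreasing numbers $\Sigma_K\ge1$ such that, for all integers $K\geq1$ and all $\alpha>0$,*
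$$\sum_r\int_0^K\mathbf 1\{|A_r|>\alpha\}\big(1+(A_r)_+^2\big)\,df_r\le C_\alpha\Sigma_K,\tag{12}$$
$$\sum_r\int_0^K\max(A_r,-T)\,df_r\le C-\Sigma_K/C.\tag{13}$$
*Then $\Sigma_K$ is bounded and $q(t)$ converges.*

*Proof.* By Lemma 2(b) with constant offsets, there are $\alpha\in(0,T)$ and $R$ such that every $\alpha$-balanced curve has an $R$-shortening. On $[0,K]$, let $f'$ be the part of the flux with $|A_r|>\alpha$. Treat $h+Vf'$ as the error and shorten the resulting balanced curve.

Regard $\tilde q$ as a curve with error $h$ and flux $(f',\zeta)$. Its matrix $\hat V$ has the columns $v_r$ and $Vc$ for integer $|c|\le R$, and its offset is $\hat V^\top\theta$. Since $q/2\le\tilde q\le2q$, we have $|A_r(\tilde q)-A_r(q)|\le C_0$ for a constant $C_0$.

Let $f''$ be the part of $f'$ with $A_r(q)<-T-2C_0$. Set $w=-T-C_0$ on this part, and let $w$ be the slope at $\tilde q$ elsewhere. By (12), $Q=O(\Sigma_K)$. Apply the chain rule to $H+\langle\theta,\cdot\rangle$ along $q$ and along $\tilde q$. The endpoints agree, so subtraction gives
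$$\int\langle w,d(f',\zeta)\rangle\le\int\langle A(q),d(f-f'')\rangle-T|\Delta f''|+E\log2.$$
By (13), the right side is at most $C+E\log 2-\Sigma_K/C$.

Suppose that $\Sigma_K\to\infty$, and rescale $\tilde q$ by $\Sigma_K$. The curves and their errors tend to zero. Along a subsequence with regular offsets, $Y\to(c,z)$ with $\hat Vc=0$ and $z\ge1/C$. The offsets lie in the range of $\hat V^\top$, so they annihilate $c$. This contradicts Lemma 3.

Thus $\Sigma_K$ is bounded, and by (12) the flux with $|A_r|>\alpha$ is finite for every $\alpha$. Unless $q\to0$, choose $t_j\to\infty$ with $q(t_j)\to y\ne0$. Take $t_j$ so late that both the remaining error and the remaining flux with $|A_r|>1/j$ are at most $1/j$. Treating both as error, Lemma 2(a) gives $\sup_{t\ge t_j}|q(t)-q(t_j)|\to0$. ∎

### A.5 Proof of Theorem 1

**The curve.** Index coordinates by $\Gamma$, and put $\theta_\gamma=\log N_\gamma!$. Let $\Xi$ be the integer matrix whose column $\gamma$ records the initial state, final state and edges of $\gamma$. The columns of $V$ are of two kinds:

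- the primitive integer vectors of minimal support in $\ker\Xi$, with both signs;
- differences of unit vectors for two routes with the same endpoints.

Every vector in a subspace is a sum of vectors of minimal support in that subspace that *conform* to it, meaning that each of their nonzero entries has the sign of its entry (Rockafellar, 1969). Let $u=(M-P)|_\Gamma$. Equal marginals and fluxes, with (5), give $|\Xi u|\le C\delta$. Decomposing $(u,\Xi u)$ in the graph of $\Xi$ yields
$$u=\sum_rf_rv_r+h,\qquad f_r\ge0,\qquad|h|\le C\delta.$$
Only columns of the first kind occur, and every term conforms to $u$. In particular, the columns containing $\gamma$ have total coefficient at most $|u_\gamma|$.

We represent one round by three straight segments, in one unit of time. The first goes from $P$ to $M$ using this decomposition. The second goes from $M$ to $\bar M$ using conforming columns of the second kind. The third goes from $\bar M$ to $P^{\mathcal R\pi}$ and is pure error, of size at most $\delta$. By (2), the total error over all rounds is finite.

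On the first segment, write $q=(1-s)P+sM$ and $\psi=\log(q/M)$. By (6), $\log m$ lies in the row space of $\Xi$. For the columns in use, this gives
$$A_r=\langle\psi+g,v_r\rangle,\qquad\psi_\gamma u_\gamma\le0,\qquad|\psi|\le|\log(P/M)|\ \text{ coordinatewise}.$$

**Condition (12).** Suppose that $|A_r|>\alpha$. Then some $\gamma$ in the support of $v_r$ satisfies one of the following:

- $|\log(P/M)|>\alpha/C$, so $|u_\gamma|\le C_\alpha(\sqrt P-\sqrt M)^2$.
- $|\log(P/M)|\le\alpha/C<|g|$, so $|u_\gamma|\le C_\alpha P\min(\kappa,1)$ by Lemma 1(ii).

These columns therefore carry flux at most $C_\alpha\sigma$. Next, by (8), $(A_r)_+\le C+C\max g(\gamma)_+$, with the maximum over routes in the support of $v_r$ that have $u_\gamma>0$. For such routes $f_r\le M(\gamma)$. By Lemma 1(iii), the first segment contributes at most $C_\alpha\sigma$ to (12).

**Condition (13).** By (8), choose $C_2$ such that $\kappa\ge g-C_2+1$ on $\Gamma$. Let $\hat\psi$ be $\psi$ clipped to $[-1,1]$. Let $\hat g=\min(g,C_2)$ where $u<0$, and $\hat g=g$ elsewhere. Every vector $v$ conforming to $u$ satisfies
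$$\langle\hat\psi+\hat g,v\rangle\ge\max\big(\langle\psi+g,v\rangle,\,-C|v|\big).$$
For a large constant $T$, the contribution to (13) is thus at most
$$\int_0^1\langle\hat\psi+\hat g,u\rangle\,ds+C\delta.$$
Lemma 1(i) gives
$$\langle\hat g,u\rangle\le-\sum P\big(\kappa-(g-C_2)_+\big)+C\delta\le-\sum P\min(\kappa,1)+C\delta.$$
For $s\le1/2$ we have $|\hat\psi_\gamma|\ge|u_\gamma|/(2\max(P,M))$. Hence
$$\int_0^1\langle\hat\psi,u\rangle\,ds\le-\tfrac14\sum(\sqrt P-\sqrt M)^2.$$

The same estimates apply to the second segment with $(M,\bar M)$ in place of $(P,M)$ and with $g=\kappa=h=0$, because $\bar M(\gamma)N_\gamma!$ depends only on the endpoints. Each round therefore contributes at most $C_\alpha\sigma$ to (12), and at most $C\delta-\sigma/C$ to (13).

Proposition 4 applies with $\Sigma_K=1+\sum_{k<K}\sigma_k$. It shows that $\pi_k$ converges to some $\pi_\infty$ and that $\sum_k\sigma_k<\infty$.

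**The limit satisfies condition 3.** Let $\gamma\in\Gamma$ have positive limiting probability. Then $\sigma_k\to0$ and Lemma 1(ii) give $g_k(\gamma)\to0$, so $m_k(\gamma)\to\omega_\infty(z_0,z_N)$.

Take pairs $(x,y)$ and $(x',y')$ in the support of $\pi_\infty$ whose boxes contain $z$. Join them by monotone routes $\gamma_1,\gamma_2$ through $z$, and exchange the tails at $z$ to get admissible routes $\gamma_3,\gamma_4$. By (6),
$$m_k(\gamma_1)m_k(\gamma_2)=m_k(\gamma_3)m_k(\gamma_4).$$
All four factors are bounded above, so they are also bounded away from zero. By (8), so are $M_k(\gamma_3)$ and $M_k(\gamma_4)$. Since $\sigma_k\to0$, both routes are monotone and have positive limiting probability. Therefore $z\in[x,y']\cap[x',y]$ and
$$\omega_\infty(x,y)\,\omega_\infty(x',y')=\omega_\infty(x,y')\,\omega_\infty(x',y).$$
Every $2\times2$ minor of the matrix in condition 3 thus vanishes.

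**Equivalences.** A fixed point is its own limit, so 1 implies 3. Under 3, formula (1) makes $X_0$ and $X_1$ conditionally independent given $X_t$. Given all three, the past and future are independent binomial bridges. Thus $P$ is Markov, and its rates are $J_t/p_t$, which proves 2. Finally, 2 implies 1 by definition. In particular, $\pi_\infty$ is fixed. ∎

### A.6 Derivation of the average rate

Let $\Lambda$ be counting measure on routes times Lebesgue measure on ordered jump times. The log-density of $M$ is a sum of endpoint terms and jump terms, so it has the same mean under $P$ and $M$. Hence
$$\mathbb E_M\log\frac{dM}{d\Lambda}=\mathcal H(\pi)-\mathrm{KL}(P\|M).$$
With $n_i=|y_i-x_i|$, the measure $\varepsilon^N\Lambda$ gives the paths from $x$ to $y$ a mass of at most
$$\prod_i\sum_{l\ge0}\frac{\varepsilon^{n_i+2l}}{(n_i+l)!\,l!}\le\frac{\varepsilon^{|y-x|}e^{d\varepsilon^2}}{(y-x)!}.$$
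Apply the log-sum inequality for each endpoint pair and use $\mathbb E_MN=L(\pi)$. This gives (3).

Equivalently, the quantity
$$\Phi(\pi)=\sum\pi(x,y)\log\frac{\omega(x,y)}{p_0(x)\varepsilon^{|y-x|}}$$
decreases by at least $\mathrm{KL}(P\|M)-d\varepsilon^2$ in each round. Since $\sum_{u\in\mathbb Z^d}\varepsilon^{|u|}/u!\le e^{2d\varepsilon}$, we have $\Phi\ge-2d\varepsilon$. Also $\Phi(\pi_0)\le L(\pi_0)\log(C_{\max}/\varepsilon)$. Summing with $\varepsilon=1/(dK)$ gives (4).

## B Examples

We prove Theorem 2. Put $\eta=\beta/(2-\beta)$ and $\nu=(1-\eta)/2$. The third coordinate $Z$ has law $(\nu,\eta,\nu)$ at both endpoints. The first two coordinates start uniformly on $\{00,11\}$, independently of $(Z_0,Z_1,\xi)$. Exactly one of them flips, as chosen by the sign $\xi=\pm1$. We require symmetry under $(Z,\xi)\mapsto(2-Z,-\xi)$, and write $\chi(x,y)=\mathbb E[\xi\mid Z_0=x,Z_1=y]$.

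Under $P$, the first two coordinates at time $t$ are independent of $\xi$ and of the path $Z$. Under $M$, therefore, $Z$ follows its own count-FM process. The flip occurs at an independent uniform time $t$, and its sign has conditional mean $\bar\chi_t(Z_t)$, where $\bar\chi_t(z)=\mathbb E_P[\xi\mid Z_t=z]$. Reflow thus preserves this class of couplings, with
$$\chi_{k+1}(x,y)=\mathbb E_{M}\Big[\int_0^1\bar\chi_t(Z_t)\,dt\ \Big|\ Z_0=x,Z_1=y\Big].\tag{14}$$

**The third coordinate.** By symmetry and equality of the marginals, its four directed edges carry the same total flux $b_k$. Start with nearest-neighbor moves only, and with $b_0>0$ small. Inductively, two-step moves have probability $O(b_k^2)$, so $J_t=b_k+O(b_k^2)$. Counting the four routes that make one jump and return, (2) gives
$$b_{k+1}=b_k-\tfrac12(\eta^{-1}+\nu^{-1})b_k^2+O(b_k^3).$$
Taking reciprocals and using $\eta/(\eta+\nu)=\beta$ gives $b_k=2\nu\beta/k+O(k^{-2}\log k)$.

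**The sign.** Start with $\chi(0,0)=-\chi(2,2)=1$ and all other values zero. Put $u_k=\chi_k(0,0)$, and assume inductively that $u_k>0$ and $|\chi_k|\le2u_k$. By symmetry, $\bar\chi_t(1)=0$ and $\bar\chi_t(2)=-\bar\chi_t(0)$, while
$$\bar\chi_t(0)=u_k+\frac{b_k}{\nu}\big[(1-t)\chi_k(0,1)+t\chi_k(1,0)-u_k\big]+O(b_k^2u_k).$$
For small $b_0$, (14) preserves the inductive assumption.

Given adjacent endpoints, the path under $M$ has one uniformly timed jump, up to total variation $O(b_k)$. So, after the first round, both $\chi_k(0,1)$ and $\chi_k(1,0)$ equal $u_k(\frac12+O(b_k))$. Given endpoints $(0,0)$, the path is constant with probability $1-O(b_k^2)$. Consequently,
$$u_{k+1}=u_k\Big(1-\frac{b_k}{2\nu}+O(b_k^2)\Big),$$
and $u_k=\Theta(k^{-\beta})$. The limit has $Z_1=Z_0$ and a fair independent sign. Thus $|\pi_k-\pi_\infty|=\Theta(u_k+b_k)=\Theta(k^{-\beta})$. ∎

## C Applications

We prove Theorem 3. By Theorem 1, it suffices to identify an arbitrary fixed point $\pi$.

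**Case 1: $d=1$.** Suppose that a supported pair $(x,y)$ crosses the edge $\{z,z+1\}$ upward and another, $(x',y')$, crosses it downward. The rank condition at $z+1$ gives $z+1\in[x,y']$, which is impossible because $x,y'\le z$. So each edge is used in at most one direction.

The marginals determine the net flow across every edge. Hence $\pi$ is $W_1$-optimal, and every optimal coupling uses the same directed edges. Every optimal coupling is therefore supported on the endpoints of routes admissible for $\pi$. On those routes, $P=M$ gives $\omega=m$. The edge product in (6) telescopes on the line, so $\omega(x,y)=F_0(x)F_1(y)$ there, with positive factors.

**Case 2: a common point $z$.** Here $|y-x|=|y-z|+|z-x|$, so all couplings are optimal. The rank condition at $z$ gives the same factorization on $\operatorname{supp}p_0\times\operatorname{supp}p_1$.

In both cases, $\sum\pi'\log\omega$ takes the same value for every optimal coupling $\pi'$. Therefore $\mathcal H(\pi')-\mathcal H(\pi)=\mathrm{KL}(\pi'\|\pi)$, and $\pi$ is the unique minimizer. ∎
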